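# On Quasi-Polynomial Complexity of Weighted Clustering with Given Centers on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partition of $N$ weighted points on a line into non-empty clusters with the least weighted sum of squared distances to the cluster centers. Of these centers, $K$ are centroids and $J$ are prescribed. The problem is known to be polynomial if the weights are equal or if no center is prescribed. For the general case we give an exact algorithm with $N^{O(\log 2K)}$ operations. We also prove that an algorithm with exponent $o(\log K)$ would find a $k$-clique in an $n$-vertex graph in time $f(k)n^{o(k)}$. Under the Satisfiability Hypothesis of Stearns and Hunt, the problem is neither polynomially solvable nor NP-hard.

**Keywords:** Sum-of-squares clustering · Given centers · Weighted points · One-dimensional case · Quasi-polynomial algorithm · Conditional lower bound

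## 1 Introduction

This paper concerns the problem *K-Means and Given J-Centers*, which Kel'manov and Khandeev [1, 2] solved on a line in polynomial time. We ask whether it stays polynomial when the points carry weights. Weights appear whenever observations have unequal precision, and for ordinary *K-Means* on a line they cause no difficulty. We show that given centers change this: the exponent of the running time becomes logarithmic in $K$.

Section 2 states the problem and reviews earlier work. Section 3 describes the optimal solutions, whose clusters need not be intervals. The algorithm is given in Sect. 4 and the matching conditional lower bound in Sect. 5.

## 2 Problem Formulation and Related Problems

We identify points with their indices and put $f_i(x)=w_i(x-y_i)^2$. The weighted centroid $\overline y(\mathcal C)$ of a set $\mathcal C$ is the minimizer of $\sum_{i\in\mathcal C}f_i$.

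**Problem 1** (*Weighted K-Means and Given J-Centers on a line*). *Given* a set $\mathcal Y$ of distinct rational points $y_1,\dots,y_N$ with positive rational weights $w_1,\dots,w_N$, rational centers $c_1<\dots<c_J$, and an integer $K$, where $K,J\ge1$ and $K+J\le N$. *Find* a partition of $\mathcal Y$ into non-empty clusters $\mathcal C_1,\dots,\mathcal C_K,\mathcal D_1,\dots,\mathcal D_J$ that minimizes
$$F=\sum_{k=1}^K\sum_{i\in\mathcal C_k}f_i(\overline y(\mathcal C_k))+\sum_{j=1}^J\sum_{i\in\mathcal D_j}f_i(c_j).$$

We call the clusters $\mathcal C_k$ *free* and the clusters $\mathcal D_j$ *given*. The bit length of the input is denoted by $L$.

Problem 1 is maximum likelihood classification of Gaussian measurements with known variances $1/w_i$. The measurements come from $J$ known and $K$ unknown sources, each observed at least once. A weight cannot be replaced by repeated points, since the copies could be divided among several clusters.

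The closest problems are all polynomial.

- With equal weights, the optimal clusters are intervals, and dynamic programming takes $O(KJN^2)$ time [1].
- With weights but no given centers, $O(KN)$ time suffices after sorting [3, 4]. Chi and Lian [5] recently obtained $O(N\log N)$.
- If the given clusters may be empty, every point joins a nearest center. The clusters are again intervals, and the scheme of [1] applies with weighted sums and empty segments allowed.
- Weighted *K-Means* with outliers on a line, left open in [6], was solved in polynomial time by Yu and Jin [7]. There the retained points still form consecutive clusters.

In Problem 1 a given center may take a light point from the middle of another cluster. Consider the points $-1,0,1$ with weights $2,1,2$, and let $K=J=1$, $c_1=10$. Giving only the middle point to $c_1$ costs $104$, while every other partition costs at least $162$. To our knowledge, the complexity of Problem 1 has not been studied.

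Several of our tools have earlier sources. The use of dual prices in constrained least-squares clustering is classical [8]. Lemma 4 uses the exchange property of valuated matroids [9], and a related sweep of one center appears in [7]. The doubling step of our algorithm is Gusfield's argument for parametric shortest paths [10], extended to polynomial costs in [11]. The threefold recursion with an additive register in Lemma 6 follows the constructions of Carstensen [12] and of Mulmuley and Shah [13]; see also [11].

## 3 Auxiliary Statements: The Structure of an Optimal Solution

Allowing free clusters to be empty does not change the optimum. Indeed, if a free cluster is empty, then another cluster has at least two points, and moving one of them to the empty cluster does not increase $F$.

Fix an optimal solution of this relaxed problem with the fewest non-empty free clusters. Its centers are distinct, since clusters with a common center could be merged. Denote the centers by $x_1<\dots<x_M$ and the corresponding non-empty clusters by $S_1,\dots,S_M$. An index $a$ is *free* if $S_a$ is a free cluster.

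**Lemma 1.** *There are numbers $u_i$ and prices $p_a\ge0$ such that the functions $g_i=f_i-u_i$ satisfy*
$$g_i(x_a)\ge p_a\ \text{ for all } i,a,\qquad g_i(x_a)=p_a\ \text{ for } i\in S_a. \tag{1}$$
*Moreover, $p_a=0$ if $a$ is free or $|S_a|\ge2$.*

*Proof.* Minimize $\sum f_i(x_a)\xi_{ia}$ subject to $\xi\ge0$, $\sum_a\xi_{ia}=1$ for all $i$, and $\sum_i\xi_{ia}\ge1$ for all non-free $a$. This linear program is totally unimodular. Each integer solution is a partition whose value $F$ is at most its cost in the program. Hence our partition is optimal for the program. Take an optimal dual solution, put $p_a=0$ for free $a$, and apply complementary slackness. ∎

Add two non-free indices $0$ and $M+1$ with empty clusters and price $1$. Place $x_0<x_1$ and $x_{M+1}>x_M$ so far away that (1) still holds.

The *elementary sets* are the sets $\{i:f_i'(x)<s\}$ with $x,s\in\mathbb R$, the singletons, and the complements of these. The graphs of the derivatives $f_i'$ are $N$ lines, so there are $O(N^2)$ elementary sets, and they can be listed in polynomial time. They include the sets $\{i:f_i'(x)>s\}$ and $\{i:y_i>x\}$.

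**Lemma 2.** *For $a\ne b$, some elementary set contains $S_a$ and is disjoint from $S_b$.*

*Proof.* This is clear if either cluster has at most one point. Otherwise $p_a=p_b=0$, and by (1) the clusters lie weakly on opposite sides of $(x_a+x_b)/2$. The points are distinct, so a half-line separates the clusters. ∎

Let $a<b$. A polynomial $q$ of degree at most two *supports* $(a,b)$ if $q(x_m)\ge p_m$ for all $m$, with equality for $m=a,b$. For such $q$, put
$$X(a,b,q)=\{i\in S_a:f_i'(x_a)<q'(x_a)\}\ \cup\bigcup_{a<m<b}S_m\ \cup\ \{i\in S_b:f_i'(x_b)>q'(x_b)\}.$$

**Lemma 3.** *The set $X(a,b,q)$ consists of*
$$V=\{i\in\mathcal Y: f_i'(x_a)<q'(x_a),\ f_i'(x_b)>q'(x_b)\}$$
*and at most one more point.*

*Proof.* Let $i\in S_m$ and $h=g_i-q$. By (1), $h(x_a)\ge0$, $h(x_b)\ge0$ and $h(x_m)\le0$.

If $i\in V$, then $h'(x_a)<0<h'(x_b)$. So $h$ is convex and is positive outside $[x_a,x_b]$. Hence $a\le m\le b$ and $i\in X(a,b,q)$.

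Conversely, let $i\in X(a,b,q)$ and $h\not\equiv0$. Suppose that $a<m<b$. A concave $h$ would vanish at $x_a,x_m,x_b$, so $h$ is strictly convex. This gives $h'(x_a)<0<h'(x_b)$. Suppose that $m=a$. Then $h(x_a)=0$, $h'(x_a)<0$, and
$$h'(x_a)+h'(x_b)=2h(x_b)/(x_b-x_a)\ge0,$$
so $h'(x_b)>0$. The case $m=b$ is symmetric. Thus $i\in V$.

Finally, $g_i\equiv q$ holds for at most one $i$, because the $y_i$ are distinct. ∎

Order the points by the index of their cluster, and within $S_a$ by decreasing $f_i'(x_a)$. A *segment* is a set of consecutive points in this order. The order depends on the unknown solution. The next theorem nevertheless places the segments we need in a known family of polynomial size.

**Theorem 1.** *There is a binary tree with root $(0,M+1)$ and leaves $(a,a+1)$, in which each inner node $(a,b)$ has children $(a,m)$ and $(m,b)$ for some $a<m<b$. Its nodes carry segments $X_{ab}$ such that:*

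1. *$S_{a+1}\cup\dots\cup S_{b-1}\subseteq X_{ab}\subseteq S_a\cup\dots\cup S_b$;*
2. *the segments $X_{am}$ and $X_{mb}$ of the children are disjoint subsets of $X_{ab}$;*
3. *$X_{ab}$ is a Boolean combination of at most three elementary sets;*
4. *if $a$ and $b$ are both free, then $b=a+1$.*

*Proof.* We give each node a supporting polynomial $q$ and put $X_{ab}=X(a,b,q)$, which is a segment. For the root take $q=1-\theta(x-x_0)(x-x_{M+1})$ with large $\theta$.

If $q$ supports $(a,b)$ and $b>a+1$, consider
$$\tilde q=q+\theta(x-x_a)(x-x_b).$$
Take the least $\theta\ge0$ for which $\tilde q(x_m)=p_m$ for some $a<m<b$. Then $\tilde q$ supports both $(a,m)$ and $(m,b)$, and we give it to both children.

Property 1 holds by definition. Property 2 follows from $\tilde q'(x_a)\le q'(x_a)$, $\tilde q'(x_b)\ge q'(x_b)$, and the opposite strict inequalities imposed on $S_m$. Property 3 is Lemma 3.

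If $a$ and $b$ are free, then $q=\omega(x-x_a)(x-x_b)$, and $q(x_0)\ge1$ gives $\omega>0$. So $q$ is negative between $x_a$ and $x_b$. Prices are non-negative, so no center lies there. ∎

## 4 Quasi-Polynomial Solvability of the Problem

Our first main result is the following.

**Theorem 2.** *Problem 1 can be solved exactly in time $N^{O(\log 2K)}L^{O(1)}$. If all coordinates and weights are integers of absolute value at most $U$, the same algorithm runs in time polynomial in $N$ and $U$.*

The difficulty is that a free cluster may be spread over many nodes of the tree, and its cost is not additive until its center is known. We therefore keep one center as a variable $z$. By Property 4, one variable is enough.

Call a set *simple* if it is a Boolean combination of at most 22 elementary sets. A *state* is a triple $(X,I,k)$, where $X$ is simple, $I\subseteq\{1,\dots,J\}$ is a union of at most six intervals, and $0\le k\le K$. There are $N^{O(1)}$ states.

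A *plan* for this state is a partition of $X$ into $k$ free clusters, $J$ given clusters, and an *open cluster* $O$. Only the given clusters with indices in $I$ must be non-empty. The cost of a plan is the polynomial $\sum_{i\in O}f_i(z)$ plus the usual cost of the other clusters. A plan is *closed* if $O=\emptyset$. Throughout, $z$ ranges over $[\min y_i,\max y_i]$.

We write $\sigma=\sigma_1+\sigma_2$ for three states if $X_1\cap X_2=\emptyset$ and $\sigma=(X_1\cup X_2,I_1\cup I_2,k_1+k_2)$. Plans for $\sigma_1$ and $\sigma_2$ then have a sum: unite their open clusters and their corresponding given clusters, and keep all free clusters. The costs add.

**Lemma 4.** *For a state $(X,I,0)$ with $|I|\le|X|$, one can find in polynomial time a cheapest closed plan, and also a list of $O(N^4)$ plans containing a cheapest plan for every $z$.*

*Proof.* Put $e_i=\min_jf_i(c_j)$ and $\varphi_i(z)=\min\{f_i(z),e_i\}$. For $A\subseteq X$ with $|A|=|I|$, let $\mu(A)$ be the least cost of matching $A$ to the centers in $I$. The least cost of a plan at $z$ is the minimum over $A$ of
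$$H_A(z)=\mu(A)+\sum_{i\in X\setminus A}\varphi_i(z).$$
For fixed $z$ this is an assignment problem. Replacing $\varphi_i$ by $e_i$ gives the closed plan.

If $A$ is not optimal at $z$, then some exchange $A-i+i'$ is strictly better. To see this, split the symmetric difference of the matching of $A$ and an optimal matching into alternating cycles and paths. Their cost changes add, and no cycle improves the matching of $A$. So some path improves the cost, and a path exchanges one point.

Cut the range of $z$ at the points $y_i$ and at the roots of all $f_i-e_i$ and $f_i'-f_{i'}'$ with $i\ne i'$. This gives $O(N^2)$ intervals with rational ends. Inside each of them, every $\varphi_i$ is a polynomial, and any two derivatives $\varphi_i'$ are identical or strictly ordered. Rank the points in increasing order of these derivatives.

Start with an optimal $A$ at the left end of the interval. Each difference
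$$H_{A-i+i'}-H_A=\mathrm{const}+\varphi_i-\varphi_{i'}$$
is monotone on the interval. If none is negative at the right end, then $A$ stays optimal. Otherwise, among those that are negative there, take the one that reaches zero first. The set $A$ is optimal up to that root. Perform the exchange there and continue.

The chosen difference is strictly decreasing, so $i'$ has higher rank than $i$. The rank sum of $A$ therefore grows, and at most $N^2$ exchanges occur in the interval. Record the plan of each set visited. ∎

The algorithm stores a closed plan $G(\sigma)$ for each state, with cost $+\infty$ if none is found. For a list of plans, the operation $\operatorname{env}$ keeps one plan for each polynomial that forms a piece of the lower envelope of their costs. Put $T=\lceil\log_2 2K\rceil$.

**Step 0.** For each state $\sigma=(X,I,0)$, compute $G(\sigma)$ and the list of Lemma 4. Set $k:=1$.

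**Step 1.** For each state $\sigma$ with third entry less than $k$, let $\mathcal L_0(\sigma)$ consist of $G(\sigma)$ and, if that entry is zero, the list from Step 0. For these states and $t=1,\dots,T$, compute
$$\mathcal L_t(\sigma)=\operatorname{env}\Big(\mathcal L_{t-1}(\sigma)\cup\bigcup_{\sigma=\sigma_1+\sigma_2}\big(\mathcal L_{t-1}(\sigma_1)+\mathcal L_{t-1}(\sigma_2)\big)\Big). \tag{2}$$

**Step 2.** Process the states $\sigma=(X,I,k)$ by increasing $|X|$. Let $G(\sigma)$ be the cheapest of the following plans:

- the plans of $\mathcal L_T(X,I,k-1)$, with the open cluster turned into a free cluster;
- the sums $G(\sigma_1)+G(\sigma_2)$, where $\sigma=\sigma_1+\sigma_2$ and $X_1,X_2\neq\emptyset$.

**Step 3.** If $k<K$, increase $k$ and return to Step 1. Otherwise take the cheapest of the plans $G(\mathcal Y,\{1,\dots,J\},k')$, $0\le k'\le K$, and fill the missing or empty free clusters as in Sect. 3.

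The output is a feasible partition. We compare it with the solution fixed in Sect. 3. For $X\subseteq\mathcal Y$, let
$$F^*(X)=\sum_a\sum_{i\in X\cap S_a}f_i(x_a),$$
and let $I(X)$ be the set of indices of the given clusters that meet $X$.

Call $X$ *admissible* if it is simple and is a union of at most six segments. Then $I(X)$ is a union of at most six intervals. An admissible set $X$ is *solved* if it splits no free cluster and $G(X,I(X),k)$ costs at most $F^*(X)$, where $k$ is the number of free clusters in $X$. Steps 0 and 2 give two rules.

**(A)** An admissible set that meets no free cluster is solved.

**(B)** An admissible disjoint union of two solved sets is solved.

For a free index $a$, an *$a$-chain to $X$* is a sequence $\emptyset=Z_0\subseteq\dots\subseteq Z_s=X$ with two properties. First, all differences $Z_t\setminus Z_{t'}$ are admissible. Second, each *link* $Z_t\setminus Z_{t-1}$ either meets no free cluster other than $S_a$, or is solved and disjoint from $S_a$.

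**Lemma 5.** *If $S_a\subseteq X$ and there is an $a$-chain to $X$, then $X$ is solved.*

*Proof.* Clearly $X$ splits no free cluster. Let it contain $k$ of them. Merge consecutive links of the first kind. At most $k-1$ links are not of that kind, so at most $2K-1$ links remain.

To a union $Z$ of consecutive links assign the state $(Z,I(Z),k')$, where $k'$ counts the free clusters in $Z$ other than $S_a$. Consider iteration $k$ and the value $z=x_a$. For each link $Z$, the list $\mathcal L_0$ has a plan of cost at most $F^*(Z)$, by Lemma 4 or because $Z$ is solved. By (2) and induction, the same holds in $\mathcal L_t$ for every union of at most $2^t$ consecutive links. So it holds for $X$ in $\mathcal L_T$. Moving the center of the open cluster to its centroid in Step 2 does not increase the cost. ∎

*Proof of Theorem 2.* We prove two claims about a node $(a,b)$ of Theorem 1, by induction from the leaves.

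- If neither end is free, then $X_{ab}$ is solved.
- If exactly one end is free, then there is a chain to $X_{ab}$ for that end. Each member of the chain is a Boolean combination of at most eight elementary sets and a union of at most two segments.

For a leaf, use (A) or the chain $\emptyset\subseteq X_{ab}$. An inner node has at most one free end, so by symmetry assume that $b$ is not free. Let the children be $(a,m)$ and $(m,b)$. The set $R=X_{ab}\setminus(X_{am}\cup X_{mb})$ is admissible and lies in $S_a\cup S_m\cup S_b$.

*Case 1: neither $a$ nor $m$ is free.* The sets $X_{am}$, $X_{mb}$ and $R$ are solved. Apply (B) twice.

*Case 2: only $a$ is free.* The set $X_{mb}$ is solved. Extend the $a$-chain to $X_{am}$ by $X_{am}\cup X_{mb}$ and $X_{ab}$.

*Case 3: only $m$ is free.* Let $(Z_t)$ and $(Z_t')$ be the $m$-chains to $X_{am}$ and $X_{mb}$. List the sets $Z_t$, then the sets $X_{am}\cup Z_t'$, and then $X_{ab}$. Each uses at most 11 elementary sets and three segments, so all differences are admissible. This is an $m$-chain, and Lemma 5 shows that $X_{ab}$ is solved.

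*Case 4: $a$ and $m$ are free.* Then $m=a+1$, so $X_{ab}\setminus X_{mb}\subseteq S_a\cup S_m\cup S_b$. By Lemma 2, the set $X_{ab}\cap S_a$ is the intersection of $X_{ab}\setminus X_{mb}$ with two elementary sets. Hence the segment $X'=X_{ab}\setminus S_a$ uses at most eight elementary sets. Append $X'$ to the $m$-chain to $X_{mb}$. By Lemma 5, $X'$ is solved. So $\emptyset\subseteq X'\subseteq X_{ab}$ is the required $a$-chain.

At the root we find that $\mathcal Y$ is solved. Thus the output is optimal.

It remains to bound the time. The lower envelope of $n$ polynomials of degree at most two has at most $2n-1$ pieces [14]. If all lists $\mathcal L_{t-1}$ have at most $n$ members, then each pair $(\sigma_1,\sigma_2)$ contributes fewer than $4n$ polynomials to the envelope in (2). So one round multiplies the maximum list length by $N^{O(1)}$, and all lists have length $N^{O(T)}$.

Each polynomial is the cost of an actual plan, so its coefficients have $L^{O(1)}$ bits. The breakpoints are roots of quadratic equations and can be compared exactly in polynomial time. This proves the first bound.

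Two polynomials on an envelope must differ in the coefficient of $z^2$ or of $z$. For integer data these coefficients are integers of absolute value at most $2NU^2$. This proves the second bound. ∎

## 5 A Matching Conditional Lower Bound

The auxiliary notation of this section is independent of Sects. 3 and 4.

A *program* has variables $\delta_1,\dots,\delta_k\in\{1,\dots,n\}$, states $1,\dots,B$, and $\ell$ instructions. Instruction $u$ consists of an index $j_u$ and a table of a partial function $\pi_u$. It replaces the current state $v$ by $\pi_u(v,\delta_{j_u})$. The program starts in state $1$ and *accepts* the tuple $\delta$ if all $\ell$ successive transitions are defined.

**Theorem 3.** *From a program one can construct, in time $(3^knB\ell)^{O(1)}$, an instance of Problem 1 with $K\le\ell\,3^k$ and a rational threshold. The optimum is below the threshold if and only if the program accepts some tuple.*

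We pass from programs to paths, from paths to a quadratic function of binary variables, and from that function to clustering.

### 5.1 From Programs to Paths

Consider a layered digraph with one source, one sink, and arc layers $E_1,\dots,E_r$. Parallel arcs are allowed. Each arc $e$ has an integer cost $\kappa(e)$ and a label $d(e)\in\{1,\dots,n\}$. Each layer has a positive integer $\varepsilon_t$. For a source–sink path $e_1,\dots,e_r$, put $d_t=d(e_t)$ and
$$\Psi=\sum_t\kappa(e_t)-\Big(\sum_t\varepsilon_td_t\Big)^2.$$

**Lemma 6.** *Within the time bound of Theorem 3 one can construct such a graph with $r=\ell(3^k-1)$ and $\Psi\ge0$ on all paths. Some path has $\Psi=0$ if and only if the program accepts some tuple.*

*Proof.* Let $W_0$ be the empty word, and let
$$W_j=W_{j-1}\,(j,+)\,W_{j-1}\,(j,-)\,W_{j-1}.$$
Concatenate $\ell$ copies of $W_k$. Write the $t$-th letter as $(\lambda_t,\sigma_t)$, and call $\lambda_t$ its *level*.

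The vertices of each layer are pairs $(s,v)$ of a *register* $s\in\{0,\dots,kn\}$ and a state $v$. The initial layer has only the source $(0,1)$. The arc of $E_t$ with label $d$ leads from $(s,v)$ to $(s+\sigma_td,v')$. Here $v'=\pi_u(v,d)$ if $t$ is the first position of level $j_u$ in the $u$-th copy of $W_k$, and $v'=v$ otherwise. The arc is omitted if its head does not exist. The last layer is contracted to the sink.

Fix a path, and let $s_t$ be the register just before letter $t$. Let $\nu_j$ be the number of letters of level $j$, and let $R_j$ be the sum of their labels. Call level $j$ *uniform* if these labels have a common value $\delta_j$.

A letter $t$ of level $m>j$ is immediately preceded and immediately followed by a copy of $W_j$. Let $t^-$ and $t^+$ be the positions of $(j,+)$ in these two copies. Define
$$A_{jj}=\nu_j\sum_{\lambda_t=j}d_t^2,\qquad A_{jm}=A_{mj}=\nu_j\sum_{\lambda_t=m}\sigma_t\,(s_{t^+}d_{t^+}-s_{t^-}d_{t^-})\quad(j<m).$$

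Put $\Lambda=2k^3r^2n^2+1$ and $\varepsilon_t=\Lambda^{k-\lambda_t}$. Each product $d_t^2$ or $s_td_t$ depends on a single arc. So we can choose integer arc costs whose sum along every path is $\sum_{j,m}\Lambda^{2k-j-m}A_{jm}$. Then
$$\Psi=\sum_{j,m=1}^k\Lambda^{2k-j-m}(A_{jm}-R_jR_m). \tag{3}$$

Suppose that levels $1,\dots,j$ are uniform. Then every copy of $W_j$ or $W_{j-1}$ restores the register. For a letter $t$ of higher level we get $s_{t^-}=s_t$ and $s_{t^+}=s_t+\sigma_td_t$. Hence $A_{jm}=\nu_j\delta_jR_m=R_jR_m$ for all $m\ge j$. In particular, $\Psi=0$ if all levels are uniform.

Otherwise, let $j$ be the first non-uniform level. All terms of (3) with an index below $j$ vanish. The Cauchy–Schwarz inequality and integrality give $A_{jj}-R_j^2\ge1$. Each remaining term has absolute value at most $2kr^2n^2\Lambda^{2k-2j-1}$, and there are fewer than $k^2$ of them. Hence $\Psi>0$.

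A path with all levels uniform describes an accepting run on $\delta$. Conversely, an accepted tuple gives such a path, since the register is always a subset sum of $\delta_1,\dots,\delta_k$. ∎

If the graph has no source–sink path, we output a fixed negative instance. From now on we assume that it has one.

### 5.2 From Paths to Points on a Line

Put $\mu_t=1+\varepsilon_1+\dots+\varepsilon_t$ for $0\le t\le r$. We use two kinds of *sites*.

- The *hubs* are $b_t=\mu_t^2$, with prices $p_t=4\mu_t^3$. Let $P=p_r$.
- The *anchors* are $z_0=0$ and $z_t=b_{t-1}+1/P$ for $1\le t\le r$, with price zero.

Thus $z_0<b_0<z_1<b_1<\dots<z_r<b_r$, and $\gamma_t=b_t-z_t\ge2$ for $t\ge1$.

Each *light point* has a *home* anchor $z$ and a *target* hub. It is specified by its weight $w$ and its *moment* $m=w(y-z)$. Serving it from $x$ instead of $z$ changes its cost by
$$\rho(x)=w(x-z)^2-2m(x-z).$$
We use the following types.

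| Type | Home | Target | Weight $w$ | Moment $m$ |
|---|---|---|---|---|
| central, $0\le t\le r$ | $z_0$ | $b_t$ | $2/\mu_t$ | $-\mu_t$ |
| left$^\pm$, $1\le t\le r$ | $z_t$ | $b_{t-1}$ | $P^2p_{t-1}\mp2P$ | $\pm1$ |
| right, $1\le t\le r$ | $z_t$ | $b_t$ | $P^2$ | $(P^2\gamma_t-p_t/\gamma_t)/2$ |

All weights are positive, all moments have absolute value at least $1$, and right points have positive moment.

**Lemma 7.** *For every type, $\rho$ equals the price at the home and at the target, and exceeds the price at all other sites.*

*Proof.* The equalities follow by substitution.

For a central point, $\rho$ is positive at the other anchors, and
$$\rho(b_s)=2\mu_s^3(\mu_s/\mu_t+\mu_t/\mu_s)>p_s\qquad(s\ne t).$$

For a left point, all other sites are at distance at least $1$ from $z_t$. So $\rho\ge w-2>P$ there.

For a right point, $\rho(x)=(x-z_t)\big(p_t/\gamma_t+P^2(x-b_t)\big)$. This is at least $2P$ at sites to the right of $b_t$, and at least $2P-1$ at sites to the left of $z_t$. ∎

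We now choose how many points of each type to take. Coinciding points will be separated at the end. Take $2n$ central points for each $t$.

Number the vertices of each graph layer from zero, and put
$$\alpha(e)=2n\operatorname{head}(e)-d(e),\qquad\beta(e)=d(e)-2n\operatorname{tail}(e).$$
List the arcs of $E_t$ as $e_t^0,e_t^1,\dots$ in non-decreasing order of $\alpha$. For each arc $e_t^o$ with $o\ge1$, create *group $o$* of points with home $z_t$. It has $\alpha(e_t^o)-\alpha(e_t^{o-1})$ right points. Its number of left$^+$ points minus its number of left$^-$ points is $\beta(e_t^o)-\beta(e_t^{o-1})$, and the smaller of these two numbers is $1$.

Let $N_t^-$ be the number of left$^-$ points with home $z_t$. The *demand* of hub $b_t$ is
$$h_t=n-\alpha(e_t^0)-\beta(e_{t+1}^0)+N_{t+1}^-.$$
Here and below, terms that refer to the non-existent arc layers $0$ and $r+1$ are zero.

Let $\xi_i=1$ mean that light point $i$ is sent to its target, and $\xi_i=0$ that it stays at home. Call $\xi$ *balanced* if every hub receives exactly its demand. Let
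$$T_t(\xi)=\sum_{i\text{ with home }z_t}m_i(1-\xi_i)$$
be the moment that stays at $z_t$.

**Lemma 8.** *Balanced vectors exist. In time polynomial in the size of the construction one can compute $\Gamma\ge1$ and rational numbers $\theta_0,\theta_i$ such that the minimum of*
$$Q(\xi)=\theta_0+\sum_i\theta_i\xi_i-T_0^2-\Gamma\sum_{t=1}^rT_t^2 \tag{4}$$
*over balanced $\xi$ is $0$ if the program accepts some tuple, and is at least $1$ otherwise.*

*Proof.* Fix $t\ge1$ and consider the points with home $z_t$. Put $\eta_i=\xi_i$ if $m_i>0$, and $\eta_i=1-\xi_i$ otherwise. Then $T_t=\mathrm{const}-\sum|m_i|\eta_i$.

Let $\chi_{ii'}$ be $2$, $1$ or $0$ according as the group of $i'$ precedes, equals or follows the group of $i$. Define
$$\Pi_t=\sum_{i,i'}\chi_{ii'}\,|m_i|\,|m_{i'}|\,\eta_i(1-\eta_{i'}).$$
Since $\chi_{ii'}+\chi_{i'i}=2$, the function $\Pi_t+T_t^2$ is affine in $\xi$.

We have $\Pi_t=0$ exactly when $\eta$ is the indicator of the union of groups $1,\dots,o$ for some $o\ge0$. We then say that $\xi$ *selects* $e_t=e_t^o$. In all other cases $\Pi_t\ge1$.

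Choose a point $i(o)$ in each group. The affine function
$$\kappa_t(\xi)=\kappa(e_t^0)+\sum_{o\ge1}\big(\kappa(e_t^o)-\kappa(e_t^{o-1})\big)\eta_{i(o)}$$
equals $\kappa(e_t)$ when $e_t$ is selected.

Suppose that an arc is selected in every layer. Then $z_t$ sends $\alpha(e_t)-\alpha(e_t^0)$ points to $b_t$ and $N_t^-+\beta(e_t)-\beta(e_t^0)$ points to $b_{t-1}$. So $\xi$ is balanced exactly when, for each $t$, the number $n_t$ of central points sent to $b_t$ is
$$n_t=n+d_t-d_{t+1}-2n\big(\operatorname{head}(e_t)-\operatorname{tail}(e_{t+1})\big).$$
These numbers all lie in $[0,2n]$ if and only if the selected arcs form a path. In particular, every path gives a balanced vector. For such a vector,
$$T_0+n\sum_{t=0}^r\mu_t=\sum_{t=0}^r\mu_t(d_t-d_{t+1})=\sum_{t=1}^r\varepsilon_td_t .$$

Hence $Q_0=\sum_t\kappa_t(\xi)-\big(T_0+n\sum_t\mu_t\big)^2$ equals $\Psi$ on these vectors. Let $\Gamma$ be $1$ plus the sum of the absolute values of the coefficients of $Q_0$, and put $Q=Q_0+\Gamma\sum_t\Pi_t$. This function has the form (4), and $Q\ge1$ whenever some $\Pi_t$ is non-zero. Lemma 6 completes the proof. ∎

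### 5.3 The Clustering Instance

*Proof of Theorem 3.* Let $\tau>0$ be small. Place a data point of weight $1/\tau$ at $z_0$ and one of weight $1/(\Gamma\tau)$ at each other anchor. Keep the positions of the light points, and change their weights to
$$\tilde w_i=w_i\big(1+\tau\theta_i/p(i)\big),$$
where $p(i)$ is the price of the target of $i$. Put $h_t$ given centers at $b_t$, and let $K=r+1$. The balanced vector of a path shows that all $h_t\ge0$, that $J\ge1$, and that $K+J\le N$. Define
$$F_\tau=\sum_i\tilde w_i\big(y_i-\operatorname{home}(i)\big)^2+\sum_tp_th_t-\tau\theta_0.$$

Let $\zeta\in(0,1]$ be the minimum of $1$ and all the positive excesses in Lemma 7. Let $C$ be the least integer that bounds $N$, $P$, $\Gamma$, $1/\zeta$, all $w_i$, and the absolute values of all coordinates and of $\theta_0,\theta_i$. Its bit length is $(3^knB\ell)^{O(1)}$. Every constant implied below is bounded by a fixed power of $C$.

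If an anchor point lies in a given cluster, or two anchor points share a cluster, then $F\ge1/(2\Gamma\tau P^2)$. This exceeds $F_\tau+1$ for small $\tau$.

In every other partition, each free cluster consists of one anchor point $z$, of some weight $W$, and a set $A$ of light points. Its cost is
$$\sum_{i\in A}\tilde w_i(y_i-z)^2-\frac{\big(\sum_{i\in A}\tilde w_i(y_i-z)\big)^2}{W+\sum_{i\in A}\tilde w_i}. \tag{5}$$
Let $x(i)$ be the site of the cluster of $i$, and let $h_t'\ge h_t$ be the number of points assigned to the centers at $b_t$. By (5),
$$F=F_\tau+\sum_i\big(\rho_i(x(i))-\operatorname{price}(x(i))\big)+\sum_tp_t(h_t'-h_t)+O(\tau).$$
All terms of the two sums are non-negative. If one of them is positive, then $F\ge F_\tau+\zeta-O(\tau)$.

If all of them vanish, Lemma 7 shows that the partition is described by a balanced vector $\xi$. Every balanced vector arises in this way. Sending point $i$ to its target then adds exactly $p(i)+\tau\theta_i$ to its cost at home. The fraction in (5) is $\tau T_0^2+O(\tau^2)$ at $z_0$, and $\Gamma\tau T_t^2+O(\tau^2)$ at $z_t$ for $t\ge1$. Therefore
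$$F=F_\tau+\tau Q(\xi)+O(\tau^2).$$

Take $\tau=C^{-c}$ with a sufficiently large absolute integer constant $c$. Then all weights are positive. By Lemma 8, the optimum is at most $F_\tau+\tau/4$ if the program accepts some tuple, and at least $F_\tau+3\tau/4$ otherwise.

Finally, shift the points and the given centers by at most $\tau^3$ to make them distinct. The total weight is $O(1/\tau)$, so the cost of each partition changes by $O(\tau^2)$. The threshold $F_\tau+\tau/2$ separates the two cases. ∎

**Corollary 1.** *Problem 1 is W[1]-hard with parameter $K$. An algorithm with running time $f(K)L^{o(\log K)}$ would solve $k$-Clique on $n$ vertices in time $\tilde f(k)\,n^{o(k)}$ for some function $\tilde f$.*

*Proof.* For each pair $j<m$, one instruction stores $\delta_j$ in the state, and the next checks that the vertex $\delta_m$ is adjacent to it. Here $B=n$ and $\ell<k^2$. So $\log K=O(k)$ and $L=(3^kn)^{O(1)}$. The problem $k$-Clique is W[1]-hard [15]. ∎

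**Corollary 2.** *Consider satisfiability of Boolean branching programs, and in particular of CNF formulas, with $v$ variables and size at most $2^{\sqrt v}$. Let $0<\epsilon\le1$.*

1. *If Problem 1 is solvable in time $L^{O(\log^{1-\epsilon}L)}$, then this satisfiability problem is solvable in time $2^{O(v^{1-\epsilon/2})}$. In particular, a polynomial algorithm gives time $2^{O(\sqrt v)}$.*
2. *If Problem 1 is solvable in time $L^{o(\log L)}$, then it is solvable in time $2^{o(v)}$.*

*Proof.* Split the variables into $k=\lceil\sqrt v\rceil$ blocks of at most $k$ bits, and let $n=2^k$. The states are the $B$ nodes of the branching program. Read the blocks cyclically $B$ times. Advance whenever the current node queries a bit of the current block, and leave the transitions to the rejecting sink undefined. Theorem 3 gives an instance with $L=2^{O(\sqrt v)}$, and both claims follow. ∎

We state these bounds as implications and do not assume the Exponential Time Hypothesis, whose refutation has been announced (see the discussion in [16]). The weaker Satisfiability Hypothesis [17] says that, for every $\epsilon>0$, satisfiability of CNF formulas of length $v$ cannot be decided in time $2^{O(v^{1-\epsilon})}$. Under this hypothesis, Corollary 2 excludes time $L^{O(\log^{1-\epsilon}L)}$ for Problem 1. The same hypothesis excludes NP-hardness, since by Theorem 2 NP-hardness would give a quasi-polynomial algorithm for satisfiability.

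## 6 Conclusion

Weighted *K-Means and Given J-Centers* on a line is solvable in time $N^{O(\log 2K)}L^{O(1)}$. The order of the exponent cannot be lowered unless $k$-Clique is solvable in time $f(k)n^{o(k)}$. The hardness needs unequal weights, free centers, and non-empty given clusters together: without any one of them the problem is polynomial.

The constant in our exponent is large, and reducing it is a natural next step. It also remains open whether polynomially bounded integer weights give a polynomial algorithm when the coordinates are arbitrary.
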